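\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tran}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf Stochastic reweighting for robust regularized covariance estimation: sharp convergence rates and a curvature threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A geodesically convex penalty and the centered elliptical $t_\nu$ likelihood define a posterior distribution for a scatter matrix of order $p\ge2$. It can be sampled by a stochastic form of the reweighting algorithm, which alternates between gamma weights and an exact draw from a penalized normal posterior. We study the relaxation time of this sampler when the posterior is proper and the penalty, possibly non-smooth or infinite, is either orthogonally invariant or strongly geodesically convex with modulus $p/4$. There is no other condition on the data or on the sample size. For $\nu+p\ge4$, we determine the relaxation time to within a factor of eight in terms of a log-concave distribution on Euclidean space, and show that it is at most $5(1+\bar s/\nu)$, where $\bar s$ is the largest posterior mean of a squared Mahalanobis distance. Without orthogonal invariance, the constant $1/4$ is sharp. For any smaller constant, there are examples in large even dimensions with $\bar s$ bounded and a relaxation time which is exponential in $p^2$.

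\medskip
\noindent\textbf{Keywords:} Data augmentation, Geodesic convexity, Log-concavity, M-estimation, Regularization, Spectral gap.
\end{abstract}

\section{Introduction and Motivation}\label{Sec:intro}

When observations $x_1,\ldots,x_n\in\R^p$ have heavy tails and $n$ is not large compared with $p$, an estimate of their scatter matrix $\Sigma$ has to be both robust and regularized. Penalized M-estimators meet these two needs. Their theory rests on geodesic convexity (g-convexity); see \citet{Wiesel}, \citet{OT} and \citet{DT}. Recently, \citet{YT} showed that, for general g-convex penalties and constraints, such an estimator can be computed by repeatedly reweighting the data and solving a penalized normal problem. They also read the penalized objective as a negative log posterior, and noted that this posterior is unimodal in the geodesic sense.

The mode alone gives no measure of uncertainty. For that one needs to sample from the posterior. Under the elliptical $t_\nu$ model, the reweighting algorithm has a natural stochastic version, in which the weights are drawn from gamma distributions and $\Sigma$ is then drawn from a penalized normal posterior. This is the data augmentation algorithm for the $t$ model \citep{Liu96}. Does the g-convexity which makes the deterministic algorithm converge also make the stochastic one converge quickly?

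The available theory does not answer this question. \citet{RH} and \citet{HJKQ} prove geometric ergodicity for multivariate regression models in which the prior is a power of $\det\Sigma$. For $t$ errors, their conditions require $\nu$ to grow with $n$. \citet{Hamura} studies trace-class properties of related samplers. These papers include regression coefficients, which we do not, but they do not treat general penalties or the dependence of the rate on $n$ and $p$. In practice the rate is often assessed through a normal approximation \citep{SR}, which is hard to justify when $n<p$ or the penalty is non-smooth. Nor does the theory of log-concave sampling apply directly, since the space of scatter matrices is negatively curved.

We show that the answer depends on this curvature. Let $\tau$ be the relaxation time of the sampler, that is, the reciprocal of its spectral gap. Suppose the posterior is proper and the g-convex penalty is either orthogonally invariant or strongly g-convex with modulus $p/4$. The logarithms of the weights then have a log-concave posterior distribution on $\R^n$, and our main result, Theorem \ref{Thm:main}, bounds $\tau$ from both sides by its Poincar\'e constant. For $\nu+p\ge4$ it gives
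\begin{equation}\label{eq:headline}
\tau\le5\Big\{1+\frac1\nu\max_i\E\big(x_i^{\tran}\Sigma^{-1}x_i\mid x_1,\ldots,x_n\big)\Big\}.
\end{equation}
No factor depending on $n$, or on the smoothness or strength of the penalty, appears in this bound. On the other hand, g-convexity alone is not sufficient. If $p/4$ is replaced by $(1-\delta)p/4$ and invariance is dropped, then the right side of \eqref{eq:headline} can stay bounded while $\tau$ grows exponentially in $p^2$.

Section \ref{Sec:post} introduces the posterior and establishes the log-concavity of the log-weights. It also shows that, for normal data and orthogonally invariant g-convex priors, the Bayes estimator is itself a g-convex penalized estimator. Section \ref{Sec:alg} gives the convergence rate of the sampler. Section \ref{Sec:con} treats constraints and structured models, and proves that the threshold $p/4$ is sharp. Concluding remarks are in Section \ref{Sec:end}. Appendix \ref{App:facts} collects the known results that we use, and Appendix \ref{App:proofs} contains the proofs.

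\section{Regularized M-estimators and their posterior distributions}\label{Sec:post}

\subsection{Review of the penalized $t$ likelihood}

Throughout, $p\ge2$, $\nu>0$ and $k=(\nu+p)/2$, so that $k>1$. The center is taken to be known and equal to zero, and the data are fixed. Let $\mP^p$ denote the positive definite matrices of order $p$, and write $s_i=x_i^{\tran}\Sigma^{-1}x_i$. The $t_\nu$ loss function \citep{KT} is
\[
\ell_\rho(\Sigma)=\frac{\nu+p}{n}\sum_{i=1}^n\log(\nu+s_i)+\log\det\Sigma .
\]

We allow $\Sigma$ to range over a complete totally geodesic submanifold $\MM$ of $\mP^p$, with Riemannian volume $\vol$. The main case is $\MM=\mP^p$, for which $\vol(d\Sigma)$ is proportional to $\det(\Sigma)^{-(p+1)/2}d\Sigma$. A \emph{penalty} is a lower semicontinuous function $\Pi:\MM\to(-\infty,\infty]$, with infinite values representing constraints. The posterior is
\begin{equation}\label{eq:post}
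\pi(d\Sigma)\propto\exp\{-\tfrac n2\ell_\rho(\Sigma)-\Pi(\Sigma)\}\vol(d\Sigma).
\end{equation}
It is \emph{proper} if the right side has finite positive mass. The tuning parameter is absorbed into $\Pi$. If $\Pi=n\eta\Pi_*/2$, then the modes of \eqref{eq:post} are the penalized M-estimators, which minimize $\ell_\rho+\eta\Pi_*$.

We say that $\Pi$ is strongly g-convex with \emph{modulus} $\kappa\ge0$ if, along every geodesic $\Sigma_t$,
\[
\Pi(\Sigma_t)\le(1-t)\Pi(\Sigma_0)+t\Pi(\Sigma_1)-\tfrac{\kappa}{2}t(1-t)d(\Sigma_0,\Sigma_1)^2,\qquad0<t<1,
\]
where $d$ is the Riemannian distance. Our positive results hold under either of the following conditions.
\begin{itemize}
\item[(I)] $\MM=\mP^p$, and $\Pi$ is g-convex and orthogonally invariant.
\item[(II)] For some $\kappa\ge0$, the Ricci curvature of $\MM$ is at least $-\kappa$, and $\Pi$ is strongly g-convex with modulus $\kappa$.
\end{itemize}
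Condition (I) covers the Kullback--Leibler, symmetrized Kullback--Leibler, Riemannian and elasso penalties discussed by \citet{YT}, for all values of their tuning parameters. It also covers bounds on the condition number. For $\MM=\mP^p$, the curvature bound in (II) holds with $\kappa=p/4$. Hence any g-convex penalty or constraint satisfies (II) once the term $\eta\|\log\Sigma\|_F^2$, with $\eta\ge p/(4n)$, is added to $\ell_\rho$.

\subsection{Log-concavity of the log-weights}

Introduce weights $w_i=e^{a_i}$ by giving $(\Sigma,a)$ a density on $\MM\times\R^n$ proportional to
\begin{equation}\label{eq:joint}
\det(\Sigma)^{-n/2}e^{-\Pi(\Sigma)}\prod_{i=1}^n\exp\{ka_i-\tfrac12e^{a_i}(\nu+s_i)\}.
\end{equation}
Then $\Sigma$ has distribution $\pi$, and the variables
\begin{equation}\label{eq:gamma}
\gamma_i=\tfrac12e^{a_i}(\nu+s_i),\qquad i=1,\ldots,n,
\end{equation}
are independent $\mathrm{Gamma}(k,1)$ variables, independent of $\Sigma$. Unless stated otherwise, expectations refer to \eqref{eq:joint}. Put
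\[
S_a=\sum_{i=1}^ne^{a_i}x_ix_i^{\tran},\qquad
Z(S)=\int\det(\Sigma)^{-n/2}\exp\{-\tfrac12\tr(\Sigma^{-1}S)-\Pi(\Sigma)\}\vol(d\Sigma).
\]
The distribution $\mu$ of $a$ has density $e^{-V}$, where
\begin{equation}\label{eq:V}
V(a)=\sum_{i=1}^n\big(\tfrac\nu2e^{a_i}-ka_i\big)-\log Z(S_a)+\text{constant}.
\end{equation}

Minimizing a jointly convex function over $\Sigma$ leaves a convex function of the remaining variables. In Euclidean space, Pr\'ekopa's theorem gives the analogous statement for integration. On $\mP^p$ that statement fails in general, but it holds for the integral above under (I) or (II).

\begin{theorem}\label{Thm:lc}
Suppose the posterior is proper and (I) or (II) holds. Then $-\log Z(S_a)$ is a smooth convex function of $a\in\R^n$. In particular, $\mu$ is log-concave and $\nabla^2V(a)\succeq\diag(\nu e^{a_i}/2)$.
\end{theorem}

Under (II), this follows from the Riemannian Pr\'ekopa--Leindler inequality of \citet{CMS}. Under (I) there need not be any strong convexity to offset the curvature, and we use the following lemma instead.

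\begin{lemma}\label{Lem:wishart}
Suppose (I) holds and $0<Z(S)<\infty$ for all $S\in\mP^p$. Then $\log Z\{\diag(e^y)\}$ is a concave function of $y\in\R^p$.
\end{lemma}

The lemma is related to the Gaussian B-theorem of \citet{CFM}, which requires Euclidean convexity. Its proof uses the broken-arrow recursion for Wishart eigenvalues \citep{DEKV}, together with a convexity property in the spirit of \citet{Kingman}.

\subsection{Bayes estimators as penalized estimators}

Penalized estimators are usually interpreted as posterior modes. Lemma \ref{Lem:wishart} shows that they also include estimators defined by posterior means. Let $\ell(\Sigma;S)=\tr(\Sigma^{-1}S)+\log\det\Sigma$. For normal data with sample covariance matrix $S$, the posterior is proportional to $\exp\{-\frac n2\ell(\Sigma;S)-\Pi(\Sigma)\}\vol(d\Sigma)$. Denote expectation under it by $\E_S$. The Bayes estimator under Stein's loss is $\{\E_S(\Sigma^{-1})\}^{-1}$.

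\begin{theorem}\label{Thm:bayes}
Under the conditions of Lemma \ref{Lem:wishart}, there is an orthogonally invariant g-convex penalty $\tilde\Pi$, depending only on $\Pi$ and $n$, such that $\{\E_S(\Sigma^{-1})\}^{-1}$ is the unique minimizer of $\ell(\Sigma;S)+\tilde\Pi(\Sigma)$ for every $S\in\mP^p$.
\end{theorem}

This is a scatter matrix analogue of a result of \citet{Gribonval} for a normal mean. The penalty $\tilde\Pi$ need not be finite or non-negative.

\section{The stochastic reweighting algorithm}\label{Sec:alg}

Given $\Sigma_j$, the algorithm produces $\Sigma_{j+1}$ in two steps.
\begin{enumerate}
\item Draw independent weights $w_i$ from the gamma distributions with shape $k$ and rate $(\nu+x_i^{\tran}\Sigma_j^{-1}x_i)/2$.
\item With $M=n^{-1}\sum_iw_ix_ix_i^{\tran}$, draw $\Sigma_{j+1}$ from the distribution proportional to $\exp\{-\frac n2\ell(\Sigma;M)-\Pi(\Sigma)\}\vol(d\Sigma)$.
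\end{enumerate}
Taking the mean in the first step and the mode in the second gives the reweighting algorithm of \citet{YT}.

The transition operator $P$ is self-adjoint and positive on $L^2(\pi)$. Its \emph{relaxation time} $\tau\in[1,\infty]$ is defined by
\begin{equation}\label{eq:tau}
\frac1\tau=\inf_g\frac{\E\Var\{g(\Sigma)\mid a\}}{\Var g(\Sigma)}
=\inf_f\frac{\E\Var\{f(a)\mid\Sigma\}}{\Var f(a)},
\end{equation}
with the infima taken over non-constant square integrable functions. Both equal one minus the squared maximal correlation between $\Sigma$ and $a$, and the norm of $P$ on functions with mean zero is $1-1/\tau$ \citep{LWK}. Thus the asymptotic variance of an ergodic average is at most $2\tau-1$ times its value under independent sampling.

We compare $\tau$ with three quantities. The first is the Poincar\'e constant $C_P$ of $\mu$, which is the smallest $C$ such that $\Var f(a)\le C\,\E|\nabla f(a)|^2$ for all $f\in C_c^\infty(\R^n)$. The other two are
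\[
\Lambda=1+\frac1\nu\max_i\E s_i\qquad\text{and}\qquad v=\lambda_{\max}\{\Cov(a)\}.
\]

\begin{theorem}\label{Thm:main}
Suppose the posterior is proper and (I) or (II) holds. Then $C_P$ and $\tau$ are finite, and the following statements hold.
\begin{itemize}
\item[(a)] $(k-1)C_P\le\tau\le kC_P+2\sqrt{C_P}+1\le4kC_P$.
\item[(b)] $C_P\le\Lambda/(k-1)$, and so
\[
\tau\le\frac{k}{k-1}\Lambda+2\sqrt{\frac{\Lambda}{k-1}}+1.
\]
In particular, $\tau\le5\Lambda$ when $\nu+p\ge4$.
\item[(c)] $(k-1)v\le\tau\le C_0\,kv\log(n+1)$, where $C_0$ is a universal constant.
\item[(d)] For $\Sigma_0$ in the support of $\pi$, let $\mathcal B=\{\Sigma:\frac12\Sigma_0^{-1}\preceq\Sigma^{-1}\preceq\frac32\Sigma_0^{-1}\}$. Then, for $j\ge0$,
\[
\|P^{j+1}(\Sigma_0,\cdot)-\pi\|_{TV}\le\tfrac12(4/3)^{nk/2}\pi(\mathcal B)^{-1/2}(1-1/\tau)^j .
\]
\end{itemize}
\end{theorem}

So, under (I) or (II), the sampler is geometrically ergodic whenever the posterior is proper. The bounds in (a) differ by a factor of at most eight when $k\ge2$, and they give $\tau/(kC_P)\to1$ whenever $k\to\infty$ and $\tau\to\infty$. Part (c) says that, for $k\ge2$, linear functions of the log-weights detect the slowest mode of the chain to within a logarithmic factor. This is a finite sample version of what the normal approximation suggests.

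\begin{example}
Consider the Kullback--Leibler penalty $\Pi=\frac{n\eta}2\{\tr(\Sigma^{-1})+\log\det\Sigma\}$, with $\eta>0$ and $n(1+\eta)>p-1$. Step 2 is an inverse Wishart draw, and
\[
\E(\Sigma^{-1}\mid a)=n(1+\eta)(n\eta I_p+S_a)^{-1}\preceq(1+1/\eta)I_p .
\]
Hence $\tau\le5\{1+(1+1/\eta)\max_i|x_i|^2/\nu\}$ when $\nu+p\ge4$. This includes the case $n<p$.
\end{example}

\begin{itemize}
\item \emph{Remark 1.} Outliers make $\Lambda$ large, but they can be treated separately in (c). For a proper subset $O$ of the indices, let $\Lambda_O=1+\max_{i\notin O}\E s_i/\nu$. We show in the appendix that, under the conditions of Theorem \ref{Thm:main},
\begin{equation}\label{eq:outlier}
v\le\frac{\Lambda_O+1}{k-1}+\sum_{i\in O}\Var\{\log(\nu+s_i)\}.
\end{equation}
An outlier thus enters through the posterior variance of its log distance, rather than through the distance itself.

\item \emph{Remark 2.} The bound $\tau\le kC_P+2\sqrt{C_P}+1$ extends to other scale mixtures of normals. Its proof is unchanged if $\nu e^{a_i}/2-ka_i$ in \eqref{eq:joint} and \eqref{eq:V} is replaced by $U(a_i)$, where $U$ is smooth and convex with $U'\ge-k$. This includes Tyler's loss, for which $U(a)=-pa/2$, provided the posterior is proper and (I) or (II) holds.

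\item \emph{Remark 3.} When the auxiliary variable is the parameter plus normal noise, bounds of the type in (a) are known in terms of the Poincar\'e constant of the target; see \citet{CCSW} and \citet[Lemma 3.1]{Klartag}. Here we use no Poincar\'e inequality for $\pi$, and work only with the weights. The proof of (b) adapts the harmonic mean bound of \citet{Veysseire}; see also \citet[Proposition 2.3]{Klartag}.
\end{itemize}

\section{Constrained and structured models}\label{Sec:con}

We first consider shape penalties, meaning penalties with $\Pi(\beta\Sigma)=\Pi(\Sigma)$ for all $\beta>0$, combined with the condition number constraint of \citet{Won}. The bounds then become explicit.

\begin{theorem}\label{Thm:shape}
Suppose the posterior is proper and $\Pi$ is a shape penalty satisfying (I), with $\Pi(\Sigma)=\infty$ whenever the condition number of $\Sigma$ exceeds $c$. Suppose all $x_i\ne0$, and let $r=\max_i|x_i|^2/\min_i|x_i|^2$. If $n\nu>2$ and $\nu+p\ge4$, then
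\[
\frac1{cr}\cdot\frac{n(\nu+p)+2}{n\nu+2}\le\tau\le5\Lambda\le5cr\cdot\frac{n(\nu+p)-2}{n\nu-2}.
\]
\end{theorem}

For bounded $cr$ and $n\nu\ge3$, the relaxation time therefore has exact order $1+p/\nu$, regardless of the directions of the observations and of the ratio $n/p$. If $cr\to1$ and $n,p\to\infty$ with $\nu$ fixed, then the lower bound and the first bound on $\tau$ in Theorem \ref{Thm:main}(b) are both asymptotic to $1+p/\nu$. Hence the latter is asymptotically attained.

Structured models are generally not orthogonally invariant, and for them we use (II). Their curvature can be much smaller than that of $\mP^p$.

\begin{example}
Let $\MM$ consist of the Kronecker products $\Sigma_1\otimes\cdots\otimes\Sigma_K$, with $\Sigma_l\in\mP^{p_l}$ and $p=\prod_lp_l$. This is the Riemannian product of a line and of the unit determinant parts of the $\mP^{p_l}$, with the $l$th metric multiplied by $p/p_l$. So the curvature bound in (II) holds with $\kappa=\max_lp_l^2/(4p)$. Since all sectional curvatures are non-positive, it also holds on every totally geodesic submanifold, such as one defined by group symmetries of the factors. For two factors of equal order, $\kappa=1/4$. Theorem \ref{Thm:main} then applies to every g-convex penalty on $\MM$ after $\|\log\Sigma\|_F^2/(4n)$ is added to $\ell_\rho$, provided the posterior is proper.
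\end{example}

One might suspect that the modulus in (II) is an artifact of the proof, since the posterior is geodesically unimodal without it. The next theorem shows otherwise.

\begin{theorem}\label{Thm:slow}
Let $\nu>0$ and $0<\delta\le1$, and let $p\ge\max(\nu,8/\sqrt\delta)$ be even. There exist $n=p$ observations and a non-negative penalty on $\mP^p$, strongly g-convex with modulus $(1-\delta)p/4$, such that the posterior is proper and supported in $\{\frac13I_p\preceq\Sigma\preceq3I_p\}$, and
\[
\Lambda\le1+\frac{96}{\delta},\qquad\tau\ge\frac1{10}\exp\Big(\frac{\delta^2p^2}{4096}\Big).
\]
\end{theorem}

The posterior in this theorem lies in a thin tube around a geodesic. Negative curvature allows a g-convex penalty to confine it more tightly in the middle of the tube than towards the ends. Nearly all of the mass then lies in two groups on either side of the middle, and the weights reveal which group $\Sigma$ belongs to.

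\section{Concluding remarks}\label{Sec:end}

Geodesic convexity lets one reduce penalized M-estimation to a sequence of penalized normal problems. We have shown when the same reduction is efficient for sampling from a proper penalized $t$ posterior. For orthogonally invariant penalties, g-convexity suffices for the bounds of Theorem \ref{Thm:main}. For general penalties on $\mP^p$, a modulus of $p/4$ suffices, and no smaller multiple of $p$ does.

Our results count iterations, each of which uses one exact draw from a penalized normal posterior. This draw is explicit for the Kullback--Leibler penalty. For a condition number constraint with $n\ge p+1$, it is an ordinary log-concave sampling problem in $\Sigma^{-1}$. We have not bounded its cost for a general penalty. Nor have we treated an unknown center or unknown degrees of freedom.

\appendix

\section{Geodesic convexity and log-concavity}\label{App:facts}

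\emph{Geometry.} The geodesic in $\mP^p$ from $\Sigma_0=BB^{\tran}$ to $\Sigma_1=Be^{\Delta}B^{\tran}$, with $\Delta$ diagonal, is $\Sigma_t=Be^{t\Delta}B^{\tran}$, and $d(\Sigma_0,\Sigma_1)=\|\Delta\|_F$. Along it, $\log\det\Sigma_t$ is affine and $x^{\tran}\Sigma_t^{-1}x$ is a non-negative combination of exponentials in $t$.

The space $\mP^p$ is a Hadamard manifold \citep[Chapters II.2 and II.10]{BH}. Thus the distance to a closed g-convex set is g-convex, the projection onto such a set is 1-Lipschitz, and $\frac12d(\cdot,I_p)^2$ is strongly g-convex with modulus one. In a parallel frame along $e^{tX}$, the Jacobi equation is $Y''=\frac14[X,[X,Y]]$. Taking the trace of this operator gives
\[
\mathrm{Ric}(X,X)=-\tfrac14\{p\tr(X^2)-(\tr X)^2\}\ge-\tfrac p4\|X\|_F^2 .
\]

\emph{Majorization.} A symmetric convex function on $\R^p$ preserves the majorization order $\prec$. If it is also non-decreasing in each coordinate, then it preserves the weak majorization order $\prec_w$ \citep{MOA}. With $\lambda$ denoting the vector of decreasingly ordered eigenvalues, $\log\lambda(\Sigma_t)\prec(1-t)\log\lambda(\Sigma_0)+t\log\lambda(\Sigma_1)$. Consequently, an orthogonally invariant $\Pi$ is g-convex if and only if $\Pi\{\diag(e^y)\}$ is convex in $y$; see \citet{TY}.

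\emph{Pr\'ekopa--Leindler inequalities.} Marginals of log-concave functions on Euclidean space are log-concave \citep{Prekopa}. We also use the following case of a theorem of \citet{CMS}. Suppose the Ricci curvature of $\MM$ is at least $-\kappa$, and fix $0<t<1$. If non-negative measurable functions satisfy
\begin{equation}\label{eq:PL}
f_t(\Sigma_t)\ge e^{\kappa t(1-t)d(\Sigma_0,\Sigma_1)^2/2}f_0(\Sigma_0)^{1-t}f_1(\Sigma_1)^t
\end{equation}
along every geodesic in $\MM$, then $\int f_t\,d\vol\ge(\int f_0\,d\vol)^{1-t}(\int f_1\,d\vol)^t$.

\emph{Log-concave measures.} Let $e^{-V}$ be a probability density on $\R^n$, with $V$ smooth and convex. Put $Lu=\sum_iu_{ii}-\nabla V\cdot\nabla u$, where subscripts on $u$ denote partial derivatives. For $u\in C_c^\infty$ and smooth $f$, we have $-\E(fLu)=\E(\nabla f\cdot\nabla u)$ and Bochner's formula
\begin{equation}\label{eq:bochner}
\E(Lu)^2=\E\|\nabla^2u\|_F^2+\E(\nabla u^{\tran}\nabla^2V\,\nabla u).
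\end{equation}
The functions $Lu$, $u\in C_c^\infty$, are dense among the square integrable functions with mean zero \citep{CFM}. Therefore, for smooth square integrable $f$,
\begin{equation}\label{eq:dual}
(\Var f)^{1/2}=\sup\{\E(\nabla f\cdot\nabla u):u\in C_c^\infty,\ \E(Lu)^2\le1\}.
\end{equation}
The Poincar\'e constant and the largest eigenvalue $v$ of the covariance matrix are finite, and
\begin{equation}\label{eq:KLS}
v\le C_P\le Cv\log(n+1)
\end{equation}
for a universal constant $C$. The upper bound is due to \citet{Bobkov} for $n=1$ and to \citet[Theorem 1.2]{Klartag} for $n\ge2$. Finally, if $\nabla^2V$ is positive definite, then $\Var f\le\E\{\nabla f^{\tran}(\nabla^2V)^{-1}\nabla f\}$ \citep{BL}.

\section{Proofs}\label{App:proofs}

\subsection*{\small\emph{Proof of Lemma \ref{Lem:wishart}}}

For a non-singular matrix $A$, let $\xi(A)$ be the decreasingly ordered vector of its log singular values. For $u\in\R^{j-1}$ and $z\in\R^j$, define
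\[
A(u,z)=\begin{pmatrix}\diag(e^{u})&0\\ e^{z_1}\ \cdots\ e^{z_{j-1}}&e^{z_j}\end{pmatrix}.
\]
We first show that, if $A_t$ denotes this matrix along a line segment in $(u,z)$, then
\begin{equation}\label{eq:arrow}
\xi(A_t)\prec(1-t)\xi(A_0)+t\xi(A_1),\qquad0\le t\le1.
\end{equation}
The sum of the first $l$ entries of $\xi(A)$ is the logarithm of the operator norm of the $l$th exterior power of $A$. Allow $u$ and $z$ to be complex. The phases in the last row can be removed by multiplying columns by scalars of modulus one. The phases then left on the first $j-1$ diagonal entries can be removed by doing the same to the first $j-1$ rows. Hence this norm depends only on the real parts of $u$ and $z$. By the three lines theorem, its logarithm is convex in $(u,z)$. For $l=j$, the logarithm is $\sum_iu_i+z_j$, which is affine. This proves \eqref{eq:arrow}.

By monotone convergence, it suffices to prove the lemma with the integral defining $Z$ restricted to $\|\log\Sigma\|_F\le R$. Define
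\[
h(K)=\det(K)^{(n-p)/2}e^{-\Pi(K^{-1})}\mathbf1\{\|\log K\|_F\le R\}.
\]
This function is bounded, since $\Pi$ is lower semicontinuous, and it is orthogonally invariant. For $S=\diag(e^{-2\theta})$, the restricted integral is a constant times $\det(S)^{-p/2}\E h(K)$, where now $K$ has the Wishart distribution with $p$ degrees of freedom and scale matrix $S^{-1}$. So we need to show that $\E h(K)$ is log-concave in $\theta\in\R^p$.

Use the Bartlett decomposition $K=TT^{\tran}$. The rows of the lower triangular matrix $T$ are independent. The first $j$ entries of its $j$th row are $e^{\theta_j}(g_1,\ldots,g_{j-1},\chi_{p-j+1})$, where the standard normal variables $g_i$ and the chi variable are independent. Let $T_j$ be the leading $j\times j$ block of $T$. Apply a singular value decomposition to $T_{j-1}$, use the rotational invariance of $g$, and remove signs as above. This shows that, given $T_{j-1}$, the vector $\xi(T_j)$ is distributed as
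\[
\xi\big[A\{\xi(T_{j-1}),\theta_j\mathbf1+\zeta^{(j)}\}\big],\qquad
\zeta^{(j)}=(\log|g_1|,\ldots,\log|g_{j-1}|,\log\chi_{p-j+1}).
\]
The vector $\zeta^{(j)}$ has a log-concave density, because the density of $\log\chi_l$ is proportional to $\exp(lz-e^{2z}/2)$.

Set $H_p(u,\theta)=h\{\diag(e^{2u})\}$ and, for $j=p,\ldots,1$,
\[
H_{j-1}(u,\theta)=\E H_j\big[\xi\{A(u,\theta_j\mathbf1+\zeta^{(j)})\},\theta\big],\qquad u\in\R^{j-1}.
\]
Then $H_0(\theta)=\E h(K)$. We claim that each $H_j$ is symmetric in $u$ and jointly log-concave in $(u,\theta)$. For $j=p$ this follows from (I). Suppose it holds for $j$. By \eqref{eq:arrow}, the function $H_j[\xi\{A(u,\theta_j\mathbf1+z)\},\theta]$ is log-concave in $(u,\theta,z)$. Pr\'ekopa's theorem then shows that $H_{j-1}$ is log-concave. It is symmetric in $u$ because the first $j-1$ entries of $\zeta^{(j)}$ are exchangeable. The claim, and so the lemma, follows by induction. \quad$\square$

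\subsection*{\small\emph{Proof of Theorem \ref{Thm:lc}}}

For every $l\ge0$, the function $s^le^{-ws/2}(\nu+s)^k$ is bounded on $s\ge0$, locally uniformly in $w>0$. Since the posterior is proper, $Z(S_a)$ is finite and positive, and it can be differentiated repeatedly under the integral sign. Fix $a_0,a_1\in\R^n$ and let $a_t=(1-t)a_0+ta_1$.

Suppose (II) holds. Along any geodesic, $\tr(\Sigma_t^{-1}S_{a_t})$ is a non-negative combination of exponentials in $t$, and so is convex. Also, $\log\det\Sigma_t$ is affine. Hence the integrands of $Z(S_{a_0})$, $Z(S_{a_t})$ and $Z(S_{a_1})$ satisfy \eqref{eq:PL}, and $\log Z(S_a)$ is concave.

Suppose (I) holds. The function $Z$ is non-increasing in the Loewner order, and each $S\in\mP^p$ dominates some $S_a$. So $Z$ is finite on $\mP^p$. By Lemma \ref{Lem:wishart}, $\phi(y)=-\log Z\{\diag(e^y)\}$ is convex. It is also symmetric and non-decreasing in each coordinate.

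Fix $\epsilon>0$ and let $y(a)=\log\lambda(S_a+\epsilon I_p)$. By the Cauchy--Binet formula, the quadratic form of the $l$th exterior power of $S_a+\epsilon I_p$, at a fixed unit vector, is a polynomial in $e^{a_1},\ldots,e^{a_n}$ with non-negative coefficients. Its logarithm is therefore convex in $a$. Taking the supremum over unit vectors shows that $y_1(a)+\cdots+y_l(a)$ is convex. Thus $y(a_t)\prec_w(1-t)y(a_0)+ty(a_1)$, and so $-\log Z(S_a+\epsilon I_p)=\phi\{y(a)\}$ is convex in $a$. Now let $\epsilon\downarrow0$.

In both cases, the bound on $\nabla^2V$ follows from \eqref{eq:V}. \quad$\square$

\subsection*{\small\emph{Proof of Theorem \ref{Thm:bayes}}}

Let $\Psi(S)=-(2/n)\log Z(nS)$. Since $Z$ is a Laplace transform, $\Psi$ is smooth and concave in the ordinary sense, with gradient $\E_S(\Sigma^{-1})$. Define
\[
\tilde\Pi(\Sigma)=\sup_{S\in\mP^p}\{\Psi(S)-\ell(\Sigma;S)\},
\]
which is lower semicontinuous and orthogonally invariant. Then $\ell(\Sigma;S)+\tilde\Pi(\Sigma)\ge\Psi(S)$, with equality if and only if $S$ attains the supremum. By concavity, this happens if and only if $\Sigma^{-1}=\nabla\Psi(S)$. This identifies the unique minimizer.

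For $\Sigma=\diag(e^y)$, averaging $S$ over conjugation by diagonal sign matrices leaves $\ell(\Sigma;S)$ unchanged and does not decrease $\Psi(S)$. So the supremum can be restricted to $S=\diag(e^{y+z})$, which gives
\[
\tilde\Pi\{\diag(e^y)\}=\sup_{z\in\R^p}\Big[\Psi\{\diag(e^{y+z})\}-\sum_je^{z_j}-\sum_jy_j\Big].
\]
By Lemma \ref{Lem:wishart}, this is a supremum of convex functions of $y$. Hence $\tilde\Pi$ is g-convex. \quad$\square$

\subsection*{\small\emph{Proof of Theorem \ref{Thm:main}}}

We begin with a coordinatewise harmonic mean bound.

\begin{lemma}\label{Lem:harm}
Let $e^{-V}$ be a probability density on $\R^n$, with $V$ smooth. If $\nabla^2V\succeq\diag(d_1,\ldots,d_n)$ for positive continuous functions $d_i$, then its Poincar\'e constant is at most $B=\max_i\E(1/d_i)$.
\end{lemma}

To prove this, assume $B<\infty$. Add $\epsilon|a|^2/2$ to $V$ and renormalize. Let $C_\epsilon<\infty$ be the Poincar\'e constant of the new measure, and let $B_\epsilon=\max_i\E_\epsilon(1/d_i)$. For $u\in C_c^\infty$, we have $\E_\epsilon|\nabla u_i|^2\ge\Var_\epsilon(u_i)/C_\epsilon$. The Cauchy--Schwarz inequality gives $\E_\epsilon(d_iu_i^2)\ge(\E_\epsilon u_i)^2/B_\epsilon$. So, by \eqref{eq:bochner},
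\[
\E_\epsilon(L_\epsilon u)^2\ge\{\min(1/C_\epsilon,1/B_\epsilon)+\epsilon\}\,\E_\epsilon|\nabla u|^2 .
\]
By \eqref{eq:dual}, this implies $1/C_\epsilon\ge\min(1/C_\epsilon,1/B_\epsilon)+\epsilon$, which forces $C_\epsilon\le B_\epsilon$. Letting $\epsilon\downarrow0$ in the Poincar\'e inequality for each fixed test function proves Lemma \ref{Lem:harm}.

\medskip
\emph{Part (a).} By Theorem \ref{Thm:lc} and \eqref{eq:KLS}, $C_P$ is finite. Put $q_i=e^{a_i}s_i/2$. Differentiation under the integral sign gives
\[
-\partial_i\log Z(S_a)=\E(q_i\mid a),\qquad
-\nabla^2\log Z(S_a)=\diag\{\E(q_i\mid a)\}-\Cov(q\mid a).
\]
Theorem \ref{Thm:lc} and \eqref{eq:V} therefore imply
\begin{equation}\label{eq:key}
\Cov(q\mid a)\preceq\diag\{\E(q_i\mid a)\}\preceq\diag\{k+\partial_iV(a)\}.
\end{equation}

Let $g(\Sigma)$ be bounded, and put $\bar g(a)=\E(g\mid a)$ and $D=\E\Var(g\mid a)$. The function $\bar g$ is smooth, with $\partial_i\bar g=-\Cov(g,q_i\mid a)$. Take $u\in C_c^\infty(\R^n)$ with $\E(Lu)^2\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:key},
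\begin{equation}\label{eq:CS}
\{\E(\nabla\bar g\cdot\nabla u)\}^2=\{\E\Cov(g,q\cdot\nabla u\mid a)\}^2\le D\sum_i\E\{(k+\partial_iV)u_i^2\}.
\end{equation}
Integration by parts gives $\E(u_i^2\,\partial_iV)=2\E(u_iu_{ii})$. So the last sum is at most
\[
k\,\E|\nabla u|^2+2(\E|\nabla u|^2)^{1/2}(\E\|\nabla^2u\|_F^2)^{1/2}.
\]
Since $V$ is convex, \eqref{eq:bochner} gives $\E\|\nabla^2u\|_F^2\le1$. Also,
\[
\E|\nabla u|^2=-\E\{(u-\E u)Lu\}\le(C_P\,\E|\nabla u|^2)^{1/2},
\]
so that $\E|\nabla u|^2\le C_P$. Taking the supremum over $u$ in \eqref{eq:CS} and using \eqref{eq:dual}, we obtain
\[
\Var\bar g\le(kC_P+2\sqrt{C_P})D.
\]
Now $\Var g=\Var\bar g+D$, and bounded functions are dense in $L^2(\pi)$. Hence $\tau\le kC_P+2\sqrt{C_P}+1$.

Let $\psi_1(k)=\sum_{l\ge0}(k+l)^{-2}$ be the trigamma function, which lies between $1/k$ and $1/(k-1)$. It follows from \eqref{eq:gamma} that
\begin{equation}\label{eq:cova}
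\Cov(a)=\psi_1(k)I_n+\Cov\{\log(\nu+s_1),\ldots,\log(\nu+s_n)\}.
\end{equation}
Thus $kC_P\ge kv\ge1$, which gives the last inequality in (a).

For the lower bound, apply Lemma \ref{Lem:harm} to the density of $\log\gamma_i$, which is proportional to $\exp(kz-e^z)$. Its Poincar\'e constant is at most $\E(1/\gamma_i)=1/(k-1)$. Given $\Sigma$, the law of $a$ is a product of translates of this law, and so satisfies the same Poincar\'e inequality. By \eqref{eq:tau}, for $f\in C_c^\infty$,
\[
\Var f(a)\le\tau\,\E\Var\{f(a)\mid\Sigma\}\le\frac{\tau}{k-1}\E|\nabla f|^2 .
\]
Hence $(k-1)C_P\le\tau$.

\medskip
\emph{Parts (b) and (c).} By Theorem \ref{Thm:lc}, Lemma \ref{Lem:harm} applies to $\mu$ with $d_i=\nu e^{a_i}/2$. By \eqref{eq:gamma},
\begin{equation}\label{eq:di}
\E(1/d_i)=\E\Big(\frac{\nu+s_i}{\nu\gamma_i}\Big)=\frac{1+\E s_i/\nu}{k-1}.
\end{equation}
Together with (a), this proves the first two bounds in (b). For $k\ge2$, they give $\tau\le2\Lambda+2\sqrt\Lambda+1\le5\Lambda$. Part (c) follows from (a) and \eqref{eq:KLS}.

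\medskip
\emph{Part (d).} Let $f_\Sigma$ be the conditional density of $a$ given $\Sigma$, and let $r_i$ be the ratio of the values of $\nu+s_i$ at $\Sigma$ and at $\Sigma_0$. For $\Sigma\in\mathcal B$ we have $|r_i-1|\le1/2$, and a gamma integral gives
\[
\int f_{\Sigma_0}^2/f_\Sigma\,da=\prod_i\{r_i(2-r_i)\}^{-k}\le(4/3)^{nk}.
\]
Since $e^{-V}\ge\int_{\mathcal B}f_\Sigma\,\pi(d\Sigma)$, Jensen's inequality shows that the $\chi^2$ divergence of $f_{\Sigma_0}$ from $\mu$ is at most $(4/3)^{nk}/\pi(\mathcal B)$. Step 2 of the algorithm does not increase this divergence, and each later iteration multiplies it by at most $(1-1/\tau)^2$. The total variation distance is at most half its square root. \quad$\square$

\subsection*{\small\emph{Proof of inequality \eqref{eq:outlier}}}

The largest eigenvalue of a positive semidefinite matrix is at most the sum of the largest eigenvalues of its two diagonal blocks. For the block of $\Cov(a)$ indexed by the complement of $O$, the Brascamp--Lieb inequality and \eqref{eq:di} give the bound $\Lambda_O/(k-1)$. For the block indexed by $O$, \eqref{eq:cova} gives the bound $1/(k-1)+\sum_{i\in O}\Var\{\log(\nu+s_i)\}$. \quad$\square$

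\subsection*{\small\emph{Proof of Theorem \ref{Thm:shape}}}

Let $T=\frac\nu2\sum_ie^{a_i}$ and $T'=\frac12\sum_ie^{a_i}s_i$. The density \eqref{eq:joint} is $e^{-T-T'}$ times the factor $\det(\Sigma)^{-n/2}e^{-\Pi(\Sigma)}\exp(k\sum_ia_i)$. For $\beta,\beta'>0$, the map
\[
(\Sigma,a)\mapsto\{(\beta/\beta')\Sigma,\ a+(\log\beta)\mathbf1\}
\]
preserves $\vol(d\Sigma)\,da$. It multiplies $T$ by $\beta$, $T'$ by $\beta'$, and the factor by $\beta^{n\nu/2}(\beta')^{np/2}$. Hence
\[
\E\exp\{-(\beta-1)T-(\beta'-1)T'\}=\beta^{-n\nu/2}(\beta')^{-np/2}.
\]
So $T$ and $T'$ are independent gamma variables with shapes $n\nu/2$ and $np/2$, and $Q=T/(T+T')$ is a beta variable independent of $T+T'$.

Put $h_i=\nu/(\nu+s_i)$. Then $T=\sum_ih_i\gamma_i$ and $T+T'=\sum_i\gamma_i$, so $Q$ is a weighted average of the $h_i$. The constraint gives $h_i\le cr\,h_j$ for all $i,j$. Therefore $Q/(cr)\le h_i\le crQ$, and
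\[
\Lambda=\max_i\E(1/h_i)\le cr\,\E(1/Q)=cr\,\frac{nk-1}{n\nu/2-1}.
\]
The upper bounds now follow from Theorem \ref{Thm:main}(b).

For the lower bound, take $f(a)=T$ in \eqref{eq:tau}. We have $\Var T=n\nu/2$, whereas
\[
\E\Var(T\mid\Sigma)=\E\sum_ih_i^2\gamma_i\le cr\,\E\{Q^2(T+T')\}=cr\,\frac{(n\nu/2)(n\nu/2+1)}{nk+1}.\quad\square
\]

\subsection*{\small\emph{Proof of Theorem \ref{Thm:slow}}}

Write $p=2m$. The assumptions give $4\le m\le k\le2m$ and $m^{-2}\le\delta/16$. Let $b=\delta/32$, and take $x_i=(\nu/b)^{1/2}e_i$ for $i=1,\ldots,p$, where the $e_i$ are the standard basis vectors.

\medskip
\emph{Construction of the penalty.} Let $H=\diag(I_m,-I_m)$, and let $\mathcal G$ be the geodesic $\{e^{tH}:t\in\R\}$. The normal exponential map of $\mathcal G$ gives global Fermi coordinates
\[
\Sigma=e^{tH/2}e^Ye^{tH/2},\qquad Y=Y^{\tran},\quad\tr(HY)=0,
\]
in which $d(\Sigma,\mathcal G)=|Y|$. Here and below, $|\cdot|$ denotes the Frobenius norm. Write $Y=Y_0+Y_1$, where $Y_0$ is block diagonal and $Y_1$ has zero diagonal blocks. The component $Y_1$ ranges over a space of dimension $m^2$.

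The Christoffel symbols in Fermi coordinates vanish on $\mathcal G$, and the Jacobi equation along $\mathcal G$ is $Y''=\frac14[H,[H,Y]]=Y_1$. Hence, for $|t|\le1$ and small $Y$, the geodesic equations have the form
\begin{align*}
\ddot t&=O(|Y|)(\dot t^2+|\dot Y|^2),\\
\ddot Y&=\dot t^2Y_1+O(|Y|^2)\dot t^2+O(|Y|)(|\dot t||\dot Y|+|\dot Y|^2).
\end{align*}
Fix $R>0$ and substitute $Y=\epsilon y$. Uniformly over $|t|\le1$, $|y|\le R$ and $\dot t^2+|\dot y|^2=1$, these equations become
\[
\ddot t=O(\epsilon),\qquad\ddot y_0=O(\epsilon),\qquad\ddot y_1=\dot t^2y_1+O(\epsilon).
\]

With $f(t)=1+t^2$, define $F=t^2+|y_0|^2+|y_1|^2/f(t)$. Its second derivative along such a geodesic is
\[
2\dot t^2+2|\dot y_0|^2+\frac2f\Big|\dot y_1-\frac{f'}f\dot t\,y_1\Big|^2+\frac{|y_1|^2}f\Big(2-\frac{f''}f\Big)\dot t^2+O(\epsilon).
\]
Since $f''\le2f$, the first four terms form a positive definite quadratic form in $(\dot t,\dot y)$. By compactness, the Riemannian Hessian of $F$ is positive definite on $\{|t|\le1,\ |y|\le R\}$ for all small $\epsilon$.

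The set
\[
\mathcal D=\{\Sigma:d(\Sigma,I_p)\le\sqrt p,\ d(\Sigma,\mathcal G)\le R\epsilon\}
\]
is compact and g-convex, and has non-empty interior. On it $|y|\le R$, and also $|t|\le1$ because the projection onto $\mathcal G$ is 1-Lipschitz. Define
\[
\Pi(\Sigma)=\tfrac18(1-\delta)p\,d(\Sigma,I_p)^2+F(\Sigma)\quad\text{for }\Sigma\in\mathcal D,
\]
and $\Pi=\infty$ elsewhere. For small $\epsilon$, this penalty is non-negative and strongly g-convex with modulus $(1-\delta)p/4$, and the posterior is proper. On $\mathcal D$, the eigenvalues of $\Sigma$ lie between $e^{-1-R\epsilon}$ and $e^{1+R\epsilon}$, and so in $[1/3,3]$ for small $\epsilon$. Hence $\Lambda\le1+3/b=1+96/\delta$.

\medskip
\emph{The limiting posterior.} The maps $\Sigma\mapsto e^{tH/2}\Sigma e^{tH/2}$ are isometries, so the density of $\vol$ in the coordinates $(t,Y)$ does not depend on $t$. Let $\epsilon\to0$ and then $R\to\infty$. By dominated convergence, the joint law of $(t,a)$ converges in total variation. In the limit, $a$ given $t$ follows \eqref{eq:gamma} with $\Sigma=e^{tH}$. Integrating out $y$ shows that $t$ has a density on $[-1,1]$ proportional to $e^{\varphi(t)}$, where
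\[
\varphi(t)=\frac{m^2}2\log(1+t^2)-\frac{(1-\delta)m^2}2t^2-t^2-km\log\frac{1+b^2+2b\cosh t}{(1+b)^2}.
\]
This function is even, and $\varphi(t)\le m^2t^2/2$. Using $\log(1+t^2)\ge t^2-t^4/2$ and $\cosh t-1\le t^2$, we also have
\[
\varphi(t)\ge m^2t^2\Big(\frac\delta2-\frac{t^2}4-\frac1{m^2}-4b\Big)\ge\frac{\delta m^2t^2}4\qquad\text{for }|t|\le\frac{\sqrt\delta}2 .
\]
Thus $\varphi\le\delta^2m^2/128$ on $|t|\le\delta/8$, while $\varphi\ge\delta^2m^2/64$ on $\sqrt\delta/4\le|t|\le\sqrt\delta/2$. The second set has the greater length, so in the limit
\begin{equation}\label{eq:neck}
\Pr(|t|\le\delta/8)\le e^{-\delta^2m^2/128}.
\end{equation}

\medskip
\emph{Recovering the sign of $t$ from the weights.} Let $W=\sum_{i\le m}(a_i-a_{m+i})$. Under the limiting law,
\[
W=m\log\frac{b+e^t}{b+e^{-t}}+N,\qquad N=\sum_{i\le m}\log\frac{\gamma_i}{\gamma_{m+i}}.
\]
The first term is odd in $t$, and it is at least $mt$ for $t\ge0$ because $b\le1$. The variable $N$ is symmetric and independent of $t$. For $0\le\theta\le k/2$,
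\[
\log\E e^{\theta N}=m\log\frac{\Gamma(k+\theta)\Gamma(k-\theta)}{\Gamma(k)^2}\le m\theta^2\psi_1(k/2)\le\frac{4m\theta^2}k .
\]
Taking $\theta=k\delta/64$ gives $\Pr(N\ge m\delta/8)\le e^{-\delta^2mk/1024}$. Together with \eqref{eq:neck}, this shows that, in the limit,
\[
\Pr(\sign W\ne\sign t)\le2e^{-\delta^2m^2/1024}.
\]

Finally, take $g=\sign t$ in \eqref{eq:tau}. Since $W$ is a function of $a$,
\[
\E\Var(g\mid a)\le\E(g-\sign W)^2\le4\Pr(\sign W\ne\sign t).
\]
Also, $\Var g$ tends to one. Hence, for $R$ large enough and then $\epsilon$ small enough,
\[
1/\tau\le10e^{-\delta^2m^2/1024}=10e^{-\delta^2p^2/4096}.\quad\square
\]

\end{document}
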